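# Self-organized guard times in event-triggered formation tracking

Claude

*Autonomous unpublished manuscript*

***Abstract -*** This paper studies the spacing between the messages of *different* agents under the event-triggered formation controller of Viel *et al.* The agents are double integrators with known masses and overdamped control loops. They hold the last positions received, without delay, from their neighbours, and follow a straight reference at constant speed $v$. Under a gain condition, and when $v$ and the perturbation bound $D_{\max}$ are small, the state-dependent triggering condition is shown to act as a scheduler. From every initial state, neighbours end up transmitting in strict alternation, and Agent $i$ stays silent for at least $\lambda_i^{-1}\ln(1/\epsilon)-O(1)$ after each message it receives. Here $\lambda_i$ is its slowest decay rate and $\epsilon=D_{\max}+v\ln(1/v)$. The bound is sharp up to the additive constant when $D_{\max}\ge v\ln(1/v)$. A constant threshold can instead lock messages into bursts. For unperturbed agents with uniformly random initial offsets along the direction of motion, the joint law of the limiting transmission phases is obtained exactly, at every speed, in terms of a random spanning forest.

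***Index Terms -*** Event-triggered control, formation tracking, desynchronization, spanning forests, multi-agent system (MAS).

## 1 Introduction

Event-triggered communication is usually assessed by the number of messages and by the time between two messages of the same agent. On a shared channel, the time between messages of different agents also matters, and limiting packet collisions is one of the motivations given in [1]. Yet a formation has a natural tendency to bunch its messages. A message moves the set points of the neighbours, their estimation errors grow, and they transmit in turn.

This paper asks whether the communication triggering condition (CTC) of [1] bunches messages together or keeps them apart. The question is answered for overdamped double integrators that hold received positions and track a reference of constant velocity.

At low speed, with small perturbations and suitable gains, the CTC keeps the messages of neighbours apart, although it was designed only to make a Lyapunov function decrease. Neighbours take turns, separated by a guard time that grows without bound as the speed and the perturbations vanish (Theorem 1). This is due to the state-dependent terms of the CTC. When they are removed, the unperturbed agents produce permanent bursts with positive probability, and the law of these bursts can be computed exactly (Theorem 2).

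Section 2 reviews related work and Section 3 gives the hypotheses. Section 4 formulates the problem, and Section 5 states the results. Section 6 evaluates them on an example and Section 7 concludes. The proofs are in the Appendix.

## 2 Related work

Event-triggered coordination is surveyed in [2]. The usual timing guarantees concern one agent at a time: distinct triggering instants in [1], and positive minimum inter-event times in [3, 4]. Long-run traffic patterns are described in [5, 6] for a single loop. Shared channels are studied in [7, 8] through models of contention and loss, and synchronization of threshold-triggered beacons in platoons is reported in [9]. Dedicated algorithms such as DESYNC [10] spread transmissions by adjusting clocks. No earlier result appears to derive a separation between the messages of different agents from a stabilizing CTC alone.

The closest mechanisms come from physics. In the Olami–Feder–Christensen model [11], a site pushed beyond its threshold passes on a larger load. Simulations on periodic lattices with weak coupling show periodic states whose avalanches have size one [12], and periodic states of such models are analyzed in [13, 14]. Avalanches there are instantaneous, so these works give no guard time. Theorem 1 deals with inertia, positive speed, vector states and arbitrary small perturbations. The ordering used in Lemma 3 below is that of Dhar's burning test [15].

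For constant thresholds, links between infinitely slow driving, abelian sandpiles and spanning trees go back to [16, 17]. The forest measure of Theorem 2 is studied in [18], and the comparison argument in its proof follows Middleton's no-passing principle [19]. What Theorem 2 adds is the exact joint law of the transmission times at any speed, including the timing inside each burst.

## 3 Notations and hypotheses

Consider $N\ge2$ agents on a connected undirected graph. The spring coefficients satisfy $k_{ij}=k_{ji}>0$ on edges and $k_{ij}=0$ otherwise. The design parameters $k_0,k_p,k_s,k_g,k_M,b,\eta$ of [1] are positive and common to all agents.

| Symbol | Meaning |
|---|---|
| $q_i,\ \hat q_i,\ q_i^*\in\mathbb R^n$ | position, last broadcast position and reference of Agent $i$ |
| $y_i,\ \hat y_i,\ e_i$ | $q_i-q_i^*(0)$, $\ \hat q_i-q_i^*(0)$, $\ \hat q_i-q_i$ |
| $\alpha_i,\ \alpha_{\rm M},\ w_i$ | $\sum_jk_{ij}$, $\ \max_i\alpha_i$, $\ k_0+\alpha_i$ |
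| $p_{ij},\ p_{i0}$ | $k_{ij}/w_i$, $\ k_0/w_i$ |
| $\kappa,\ k_e$ | $k_sk_p+k_g$, $\ k_p\kappa+k_g/b$ |
| $L_0,\ L$ | Laplacian with weights $k_{ij}$, $\ L_0+k_0I$ |

Table 1: Main notations

The assumptions are as follows.

**A1)** The dynamics are
$$M_i\ddot q_i+G=\tau_i+d_i,\tag{1}$$
with known scalar masses $M_i>0$, a known constant $G$, and measurable perturbations $\|d_i(t)\|\le D_{\max}$.

**A2)** The reference is $q_i^*(t)=q_i^*(0)+vtu$, with $v>0$ and $\|u\|=1$.

**A3)** Messages are neither lost nor delayed. Agents triggered at the same instant are served one at a time, in any order, and the CTCs are re-evaluated after each message.

**A4)** Each agent is overdamped: $(k_s-M_ik_pw_i)^2>4M_ik_gw_i$.

**A5)** The gains satisfy $k_gb+\alpha_{\rm M}^2k_pk_M<k_sk_g/\kappa$.

Assumption A5 strengthens the condition $b<k_s/\kappa$ of [1]. If its left-hand side is less than $k_g/k_p$, then A4 and A5 hold for all large $k_s$.

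## 4 Message spacing problem

### 4.1 Distributed control

Every agent broadcasts its position at $t=0$. Between messages $\hat q_j$ is constant, and accordingly $\dot{\hat q}_j=0$. This differs from the constant estimator of [1], which also holds the last received velocity. With known parameters, the tracking law of [1] reads
$$\bar g_i=\sum_jk_{ij}(y_i-\hat y_j)+k_0(y_i-vtu),\qquad \bar s_i=\dot y_i-vu+k_p\bar g_i,\tag{2}$$
$$\tau_i=-k_s\bar s_i-k_g\bar g_i+G-M_ik_p(w_i\dot y_i-k_0vu).\tag{3}$$

Introduce the set point $m_i=p_{i0}vtu+\sum_jp_{ij}\hat y_j$. Then $\bar g_i=w_i(y_i-m_i)$ and
$$M_i\ddot y_i+(k_s+M_ik_pw_i)\dot y_i+\kappa w_i(y_i-m_i)=(k_s+M_ik_pk_0)vu+d_i.\tag{4}$$
By A4, the poles of (4) are $-\lambda_i$ and $-\lambda_i'$ with $0<\lambda_i<\lambda_i'$. The impulse response from $m_i$ to $y_i$ is a probability density $h_i$ on $[0,\infty)$, with tail $H_i$:
$$h_i(t)=\frac{\lambda_i\lambda_i'}{\lambda_i'-\lambda_i}\big(e^{-\lambda_it}-e^{-\lambda_i't}\big),\qquad H_i(t)=\int_t^\infty h_i(s)\,ds.\tag{5}$$

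### 4.2 Communication protocol

The second CTC of [1] serves only to bound the Coriolis term, which is absent here, and is omitted. The first one becomes
$$\alpha_{\rm M}^2\big(k_e\|e_i\|^2+k_p\|e_i\|\big)\ge\eta+Q_i,\tag{6}$$
where
$$Q_i=k_s\|\bar s_i\|^2+k_pk_g\|\bar g_i\|^2-k_gb\|\dot y_i-vu\|^2-\alpha_{\rm M}^2k_pk_M\|\dot y_i\|^2.\tag{7}$$

Let $\delta>0$ solve $\alpha_{\rm M}^2(k_e\delta^2+k_p\delta)=\eta$, and let $T=\delta/v$. Deleting $Q_i$ from (6) gives the constant threshold
$$\|e_i\|\ge\delta.\tag{8}$$

**Definition 1.** Agent $i$ *keeps the guard time* $t_g$ if, from some time on, it never transmits less than $t_g$ after a message of one of its neighbours.

**Definition 2.** Two neighbours *alternate* if, from some time on, each sends exactly one message between any two consecutive messages of the other.

## 5 Event-triggered communications

**Theorem 1.** *Consider the MAS (1)–(3) with the CTC (6), under A1–A5. There exist $\nu_0>0$ and $K>0$, depending only on the springs, masses and design parameters, with the following property. Let $0<v\le\nu_0$, $D_{\max}\le\nu_0$, and*
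$$\epsilon=D_{\max}+v\ln(1/v).$$
*Then, for every initial state and all perturbations, there is no Zeno behavior, and:*

*(i) Any two neighbours alternate. From some time on, the interval between consecutive messages of each agent lies between $(\delta-K\epsilon)/v$ and $(\delta+K\epsilon)/v$.*

*(ii) Each Agent $i$ keeps the guard time $\lambda_i^{-1}\ln(1/\epsilon)-K$.*

*Moreover, (ii) is sharp in the following sense.*

*(iii) If $D_{\max}\ge v\ln(1/v)$, then for each $i$ there are constant perturbations under which, whatever the initial state, Agent $i$ does not keep the guard time $\lambda_i^{-1}\ln(1/\epsilon)+K$.* □

The proof is given in Appendices 8.1 and 8.2.

The mechanism is the following. An agent still reacting to a message has a raised threshold, so it travels further than $\delta$ before transmitting. The reference, however, forces every agent to transmit about once per distance $\delta$. Longer steps therefore cannot persist, and the agents settle into an order where each has almost finished reacting before it speaks.

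The proof uses (7) only through the bounds (14) and (15) below. It therefore also applies when $Q_i$ is multiplied by any fixed positive factor, with other values of $\nu_0$ and $K$. The next theorem describes the case where this factor is zero.

A *rooted forest* is a map $\pi:\{1,\dots,N\}\to\{0,1,\dots,N\}$ without cycles, such that each $\pi(i)$ is $0$ or a neighbour of $i$. Agent $i$ is a *root* if $\pi(i)=0$. Set $k_{i0}=k_0$.

**Theorem 2.** *Consider the MAS (1)–(3) with the constant threshold (8), under A1–A4, with $D_{\max}=0$ and any $v>0$. Assume that $y_i(0)=\beta_iu$ and that the initial velocities are parallel to $u$.*

*(i) There is a diffeomorphism $\beta\mapsto\phi$ from $(\mathbb R/\delta\mathbb Z)^N$ onto $(\mathbb R/T\mathbb Z)^N$ such that, apart from finitely many, the messages of Agent $i$ occur at times $\phi_i+kT+o(1)$, one for each large integer $k$.*

*(ii) If the $\beta_i$ are independent and uniform modulo $\delta$, then $\phi$ has the following law. Draw a rooted forest with probability*
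$$\mathbb P(\pi)=\frac1{\det L}\prod_{i=1}^Nk_{i\pi(i)}.$$
*Give each root a uniform phase. For every other agent, set $\phi_i=\phi_{\pi(i)}+S_i \pmod T$, where $S_i$ has density $h_i$. Given $\pi$, all these draws are independent.*

*(iii) In that case, the probability that all agents keep a guard time $t_g>0$ is at most*
$$\prod_{k=1}^N\frac{k_0+H\omega_k}{k_0+\omega_k},\qquad H=\max_iH_i(t_g),\tag{9}$$
*where the $\omega_k$ are the eigenvalues of $L_0$.* □

The proof is given in Appendix 8.3.

Each tree of the forest is a burst, repeated in every period. Neither the law of the forest nor that of the delays $S_i$ depends on $v$ or $\delta$. Slowing down or enlarging the threshold thus makes messages rarer without breaking up the bursts.

At low speed, both triggers produce $v/\delta$ messages per agent and unit time, up to a factor $1+O(\epsilon)$. The state-dependent terms save almost no messages in this regime. Their main effect is on the timing.

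## 6 Numerical example

The values below are computed from the formulas, not from simulations. Take the hexagonal formation of [1], with springs $0.185$ along the sides and $0.0926$ along the long diagonals. As in its double-integrator example, let $M_i=k_M=k_p=1$, $k_g=15$, $b=1/15$ and $k_0=2$. The quadratic drag is omitted, and $k_s$ is raised from $3$ to $15$ so that A4 holds. Assumption A5 reads $1.214<7.5$, and $\lambda_i\approx7.20\ \mathrm s^{-1}$.

With the CTC (6), Theorem 1 gives a guard time of about $0.139\ln(1/\epsilon)-K$ seconds. For small enough $v$ and $D_{\max}$, a guard time of one second is therefore kept from every initial state.

With the constant threshold, (9) applies with eigenvalues $0$, $0.3702$ (twice), $0.555$ (twice) and $0.9252$. A guard time of one second is kept with probability less than $0.30$, however small $v$ is. For a ring of $100$ agents with springs $0.185$ and the same gains, this probability is less than $10^{-7}$.

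## 7 Conclusion

Under A1–A5, at low speed and with small perturbations, the CTC of [1] makes neighbours take turns with a logarithmic guard time. With a constant threshold, no perturbations and uniform longitudinal offsets, the messages are instead grouped along a random spanning forest.

The constants $\nu_0$ and $K$ and the length of the transient have not been estimated. The guard time concerns neighbours only, and packet durations are not modeled. Communication delays, underdamped agents, held velocities and the adaptive estimator of [1] remain to be studied.

## 8 Appendix

In Appendices 8.1 and 8.2, $c$ and $C$ denote positive constants depending only on the springs, masses and design parameters. They may change from line to line, and $O(\cdot)$ has the same dependence. *Late* means after some time that may depend on the solution. The number $\nu_0\le1/e$ is reduced finitely many times, so that $v+D_{\max}\le\epsilon$ and $\epsilon$ is as small as required.

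### 8.1 Response of an agent to messages

By A3, the messages following the initial broadcast are totally ordered. A message $\mu$ has a time $t_\mu$ and a step $\Delta_\mu$, which is the jump of the estimate of its sender. The previous message of the same sender is $\mu^-$. If $\sigma$ is sent by Agent $j$, write $p_{i\sigma}=p_{ij}$.

From (5),
$$e^{-\lambda_it}\le H_i(t)\le Ce^{-\lambda_it},\qquad h_i\le\lambda_iH_i.\tag{10}$$
Summing over the messages already sent, define the *pending motion* of Agent $i$ by
$$R_i(t)=\sum_\sigma p_{i\sigma}\Delta_\sigma H_i(t-t_\sigma),\qquad\rho_i(t)=\sum_\sigma p_{i\sigma}\|\Delta_\sigma\|H_i(t-t_\sigma).\tag{11}$$
Let $\rho_\mu$ be the value of $\rho_i$ when Agent $i$ sends $\mu$.

Put $z_i=m_i-R_i$ and $\xi_i=y_i-z_i$. Since $H_i(0)=1$ and $h_i(0)=0$, the function $z_i$ is $C^1$. Between messages, $\|\dot z_i\|\le p_{i0}v-\dot\rho_i\le v+\lambda_i\rho_i$. Substitution in (4) gives
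$$M_i\ddot\xi_i+(k_s+M_ik_pw_i)\dot\xi_i+\kappa w_i\xi_i=k_s(1-p_{i0})vu+d_i.\tag{12}$$
This equation is stable and $\bar g_i=w_i(\xi_i-R_i)$. Hence, at late times,
$$\|\xi_i\|+\|\dot\xi_i\|\le C\epsilon,\qquad\|\bar g_i\|+\|\dot y_i\|\le C(\rho_i+\epsilon).\tag{13}$$

Consider now the CTC. One has
$$\min_g\big(k_s\|a+k_pg\|^2+k_pk_g\|g\|^2\big)=\frac{k_sk_g}{\kappa}\|a\|^2.$$
By A5, $Q_i$ is thus a positive definite form in $(\dot y_i,\bar g_i)$ when $v=0$. In general,
$$c\|\bar g_i\|^2-Cv^2\le Q_i\le C(\|\bar g_i\|+\|\dot y_i\|+v)^2.$$
For small $v$, (6) is equivalent to $\|e_i\|\ge\delta_i(t)$, where $\delta_i>0$ satisfies
$$\alpha_{\rm M}^2(\delta_i-\delta)\big(k_e(\delta_i+\delta)+k_p\big)=Q_i.$$
Consequently, at all times,
$$\delta_i\ge\delta+\frac{c\|\bar g_i\|^2}{1+\delta_i}-Cv^2\ge\frac\delta2,\tag{14}$$
and at late times
$$\delta_i\le\delta+C\min\{\rho_i+\epsilon,\ (\rho_i+\epsilon)^2\}.\tag{15}$$

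The right-hand side of (15) bounds $\|e_i\|$ between messages. Evaluated at $\rho_\mu$, it also bounds $\|\Delta_\mu\|$, because $y_i$ is continuous and $\rho_i$ only jumps upward.

Since $\|\hat y_j(t)\|\le\sup_{s\le t}\|y_j(s)\|$, Gronwall's lemma bounds the velocities on bounded intervals. Each message requires a displacement of at least $\delta/2$, so there is no Zeno behavior. The same argument applies to (8).

### 8.2 Proof of Theorem 1

#### 8.2.1 Uniform bounds and forward motion

**Lemma 1.** *At late times, $\rho_i$, $\delta_i$ and $\|\hat y_i-vtu\|$ are at most $C$. Every late interval of length $2T$ contains at most $C$ messages.*

*Proof.* Let $W=\sum_iw_i(\|z_i-\hat y_i\|+\rho_i)$. Between messages, $\dot W\le Nk_0v$.

A late message $\mu$ of Agent $i$ lowers $\|z_i-\hat y_i\|$ by at least $\|\Delta_\mu\|-2\|\xi_i\|$. By symmetry of the springs, it raises $\sum_jw_j\rho_j$ by $\alpha_i\|\Delta_\mu\|$. It therefore lowers $W$ by at least
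$$k_0\|\Delta_\mu\|-C\epsilon\ge k_0\|\Delta_\mu\|/2.$$

Let $\lambda=\min_i\lambda_i$, $Z=\sum_\sigma\|\Delta_\sigma\|e^{-\lambda(t-t_\sigma)}$, and $U=W+k_0Z/2$. Late messages do not increase $U$. By (10), (13) and (15), $U\le C(1+Z)$. Between messages,
$$\dot U\le Nk_0v-k_0\lambda Z/2\le C-cU.$$
Thus $U\le C$ at late times. This bounds $\rho_i$, $\delta_i$ and $m_i-\hat y_i$.

Since $w_i(\hat y_i-m_i)=\sum_jL_{ij}(\hat y_j-vtu)$ and $L$ is invertible, $\hat y_i-vtu$ is bounded too. Finally, each message lowers $W$ by at least $k_0\delta/4$, while $W$ gains at most $2Nk_0\delta$ in a time $2T$. □

In particular, every agent transmits infinitely often. Also, if Agent $i$ has received no message during a late interval of length $s$, then (10) gives, at the end of this interval,
$$\rho_i\le Ce^{-\lambda_is}.\tag{16}$$

**Lemma 2.** *Let $\ell_\mu=\langle\Delta_\mu,u\rangle$. For late times and late messages,*
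$$\langle m_i-y_i,u\rangle=\rho_i+O(\epsilon),\tag{17}$$
$$\delta+c\rho_\mu^2-C\epsilon^2\le\ell_\mu\le\delta+C(\rho_\mu^2+\epsilon^2).\tag{18}$$

*Proof.* Let $p=\max_i(1-p_{i0})<1$, and let $\perp$ denote the component orthogonal to $u$. One has
$$z_i^\perp(t)=H_i(t)m_i^\perp(0)+\int_0^th_i(t-s)m_i^\perp(s)\,ds.$$
As every agent transmits infinitely often, the finite number $X=\max_i\limsup\|\hat y_i^\perp\|$ satisfies
$$X\le pX+\max_i\limsup\|\xi_i^\perp\|.$$
Hence $\|\Delta_\mu^\perp\|\le C\epsilon$ and $|\ell_\mu|\ge\|\Delta_\mu\|-C\epsilon^2\ge\delta/4$ for late $\mu$.

Let $B_i(t)$ be the sum of $|\ell_\mu|$ over the messages of Agent $i$ with $\ell_\mu<0$ and $t_\mu\le t$. By (11), the negative variation of $\langle z_i,u\rangle$ on $[0,t]$ is at most $\sum_jp_{ij}B_j(t)$. A late message with $\ell_\mu<0$ requires $\langle z_i,u\rangle$ to have decreased by at least $(1-C\epsilon)|\ell_\mu|$ since $\mu^-$. Therefore
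$$(1-C\epsilon)B_i(t)\le p\max_jB_j(t)+B_0,$$
where $B_0$ depends on the solution but not on $t$. For small $\epsilon$ the $B_i$ are bounded, so $\ell_\mu>0$ for all late $\mu$.

Early messages make a vanishing contribution to (11). Hence $\langle R_i,u\rangle=\rho_i+O(\epsilon)$, which gives (17). In particular $\|\bar g_i\|\ge w_i(\rho_i-C\epsilon)$, and (18) follows from (14) and (15). □

For a message $\mu$ of Agent $i$, define $a_\mu$ by
$$\langle\hat y_i,u\rangle=p_{i0}a_\mu+\sum_jp_{ij}\langle\hat y_j,u\rangle\quad\text{just after }\mu.$$
By (17),
$$p_{i0}(vt_\mu-a_\mu)=\rho_\mu+O(\epsilon).\tag{19}$$
Subtracting the definitions for $\mu$ and $\mu^-$ gives the exact identity
$$\ell_\mu=p_{i0}(a_\mu-a_{\mu^-})+\sum_{\mu^-<\sigma<\mu}p_{i\sigma}\ell_\sigma.\tag{20}$$
Combining the two,
$$\ell_\mu+\rho_\mu-\rho_{\mu^-}=p_{i0}v(t_\mu-t_{\mu^-})+\sum_{\mu^-<\sigma<\mu}p_{i\sigma}\ell_\sigma+O(\epsilon).\tag{21}$$

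#### 8.2.2 Upper bound on the inter-event time

**Lemma 3.** *Late messages satisfy $v(t_\mu-t_{\mu^-})\le\delta+C\epsilon$.*

*Proof.* Let $\tau=K'\epsilon/v$, where $K'$ is chosen below and $\epsilon$ is then taken small enough that $\tau\le T$.

Suppose that at a late time $s$, Agent $i$ has been silent for at least $T$, and that each of its neighbours has transmitted since its last message. The first claim is that Agent $i$ transmits by time $s+\tau$.

Otherwise, applying (17) at its last message and (18) to its neighbours gives, for $t\in[s,s+\tau]$,
$$\langle m_i-\hat y_i,u\rangle\ge\delta-C\epsilon+p_{i0}v(t-s).$$
By (15) and (17), the left-hand side is at most $\delta+C(\rho_i+\epsilon)$. By Lemma 1, $[s,s+\tau]$ contains an open interval of length $c\tau$ without messages. At its end, (16) yields $v\tau\le C(e^{-c\tau}+\epsilon)$, with constants independent of $K'$. Since $\tau\ge K'\ln(1/v)$, this gives $K'\epsilon\le C(v^{cK'}+\epsilon)$, which is false for a large constant $K'$.

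Now take a late message, sent at time $s$. Number the agents in the order of their last messages up to and including this one, so that its sender is the $N$-th.

By induction, the $k$-th agent transmits again by time $s+T+k\tau$. Indeed, suppose it has not done so by $s+T+(k-1)\tau$. Its neighbours with larger numbers have transmitted since its last message by the choice of numbering, and those with smaller numbers have done so by induction. The first claim then applies. The case $k=N$ proves the lemma. □

#### 8.2.3 A Lyapunov function for the schedule

Split time into windows $I_l=(2lT,2(l+1)T]$. By Lemmas 1 and 3, each late window contains a message of every agent, and at most $C$ messages in total.

The following construction is used twice, with $\gamma=\sqrt\epsilon$ and with $\gamma=\epsilon$. Suppose that numbers $r_\mu\ge0$ with $r_\mu=\rho_\mu+O(\epsilon)$ are attached to the late messages. Put $x_\mu=\ell_\mu-\delta+C_0\gamma^2$. By (18), the constant $C_0$ can be chosen so that
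$$cr_\mu^2\le x_\mu\le C(r_\mu^2+\gamma^2).$$
Call a message $\mu$ of Agent $i$ *balanced* if
$$x_\mu+r_\mu\le r_{\mu^-}+\sum_{\mu^-<\sigma<\mu}p_{i\sigma}x_\sigma+C\gamma^2.\tag{22}$$
With $\mu_i$ the latest message of Agent $i$, and summing over messages already sent, define
$$E=\sum_iw_i\Big(r_{\mu_i}+\sum_{\sigma>\mu_i}p_{i\sigma}x_\sigma\Big).$$
Just after $\mu$, one has $E\ge k_0r_\mu$. Let $E_l$ be the value of $E$ at the end of $I_l$.

**Lemma 4.** *A balanced message changes $E$ by at most $C\gamma^2-k_0x_\mu$. There are constants $c_1,C_1>0$ such that, if all messages of a late window $I_l$ are balanced, then*
$$E_l+c_1E_l^2\le E_{l-1}+C_1\gamma^2.\tag{23}$$

*Proof.* By (22), the term of the sender $i$ changes by at most $C\gamma^2-w_ix_\mu$. The other terms increase by $\sum_jk_{ji}x_\mu=\alpha_ix_\mu$ in total. This proves the first statement.

Let $r\le C$ be the largest $r_\mu$ in $I_l$. Then $E_l\le E_{l-1}-cr^2+C\gamma^2$. All messages appearing in $E_l$ belong to $I_l$, so $E_l\le C(r+\gamma^2)$ and $E_l^2\le C(r^2+\gamma^2)$. These inequalities give (23). □

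#### 8.2.4 Alternation

**Lemma 5.** *Any two neighbours alternate.*

*Proof.* Take $\gamma=\sqrt\epsilon$ and $r_\mu=\rho_\mu$. Call a run of successive late messages *calm* if all of them satisfy $\rho_\mu\le\rho^*$, where $\rho^*\le1$ is a constant chosen below. Say that a pair $(\mu^-,\mu)$ of Agent $i$ *misses* a neighbour $j$ if Agent $j$ sends nothing between them.

*No pair in a calm run misses a neighbour.* Otherwise choose such a pair, of Agent $i$ and missing $j$, with the fewest messages in between. No neighbour of $i$ transmits twice in between, since this would give a shorter pair missing $i$. Thus $\sum_\sigma p_{i\sigma}\le1-p_{i0}-p_{ij}$ in (21). With (18) and Lemma 3, one obtains $p_{ij}\delta\le C(\rho^*+\epsilon)$. This is false for small $\rho^*$ and $\epsilon$.

*There are arbitrarily late calm windows.* In a late interval of length $t$, each agent sends at least $vt/(\delta+C\epsilon)-1$ messages, by Lemma 3. Its steps $\ell_\mu$ sum to at most $vt+C$, by Lemma 1. Hence $\sum x_\mu\le C\epsilon vt+C$ on this interval.

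Letting $t\to\infty$, one finds an arbitrarily late window $I_{l_0}$ on which $\sum x_\mu\le C\epsilon$. There $\rho_\mu\le C\sqrt\epsilon$, so the window is calm. Moreover $E_{l_0}\le A\sqrt\epsilon$ for a constant $A$, which may be taken to satisfy $c_1A^2\ge C_1$.

*The run starting with $I_{l_0}$ remains calm.* Suppose it is calm up to the end of $I_{l-1}$, with $E_{l-1}\le A\sqrt\epsilon$. Consider the messages of $I_l$ in order.

If the run is calm before $\mu$, no neighbour of its sender $i$ has transmitted twice since $\mu^-$. Thus $\sum_\sigma p_{i\sigma}\le1-p_{i0}$, and (21) and Lemma 3 show that $\mu$ is balanced. Lemma 4 then gives
$$k_0\rho_\mu\le E\le A\sqrt\epsilon+C\epsilon\le k_0\rho^*$$
for small $\epsilon$. So the run is calm through $I_l$, and (23) gives $E_l\le A\sqrt\epsilon$.

By induction, no late pair misses a neighbour, which is alternation. □

#### 8.2.5 Sharp bound on the pending motion

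The previous proof gives $\rho_\mu=O(\sqrt\epsilon)$, which would yield only half the guard time. The loss comes from the $O(\epsilon)$ timing error in each period. It is removed by replacing $vt_\mu$ with a clock built from the messages themselves.

**Lemma 6.** *Late messages satisfy $\rho_\mu\le C\epsilon$.*

*Proof.* Consider only messages sent after a fixed late time. Write $\sigma\preceq\mu$ if $\sigma=\mu$, or if an increasing chain of messages leads from $\sigma$ to $\mu$ with successive senders being neighbours. Let
$$\bar a_\mu=\max_{\sigma\preceq\mu}a_\sigma.$$
The first claim is that, for late $\mu$,
$$\bar a_\mu=vt_\mu+O(\epsilon).\tag{24}$$

The upper bound follows from (19). For the lower bound, start at $\mu$. Step back to the latest earlier message of a neighbour of the current sender, as long as it is less than $\lambda^{-1}\ln(1/v)$ older. Since $v\ln(1/v)$ is small, Lemma 1 stops this procedure within $C$ steps, at some $\sigma\preceq\mu$. By (16), $\rho_\sigma\le Cv$. Then (19) gives $a_\sigma\ge vt_\sigma-C\epsilon\ge vt_\mu-C\epsilon$, which proves (24).

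For a message of Agent $i$, set $r_\mu=p_{i0}(\bar a_\mu-a_\mu)\ge0$. By (19) and (24), $r_\mu=\rho_\mu+O(\epsilon)$.

Let $\sigma\preceq\mu$ attain $\bar a_\mu$. By (19) and (24), $t_\sigma\ge t_\mu-T$, so $\sigma$ is late. By transitivity $\bar a_\sigma=a_\sigma$, so $r_\sigma=0$ and $\ell_\sigma\le\delta+C\epsilon^2$.

Each neighbour of the sender of $\sigma$ transmits once between $\sigma^-$ and $\sigma$, with a step of at least $\delta-C\epsilon^2$. Hence (20) gives $a_\sigma-a_{\sigma^-}\le\delta+C\epsilon^2$.

By alternation, replacing each message of a chain by its predecessor gives another chain. Thus $\sigma^-\preceq\mu^-$, and
$$\bar a_\mu=a_\sigma\le\bar a_{\mu^-}+\delta+C\epsilon^2.$$

Now (20) may be rewritten exactly as
$$\ell_\mu+r_\mu-r_{\mu^-}=p_{i0}(\bar a_\mu-\bar a_{\mu^-})+\sum_{\mu^-<\sigma<\mu}p_{i\sigma}\ell_\sigma,$$
where $\sum_\sigma p_{i\sigma}=1-p_{i0}$. Every late message is therefore balanced with $\gamma=\epsilon$.

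Let $E^*=\sqrt{2C_1/c_1}\,\epsilon$. By (23), $E_l>E^*$ implies $E_l\le E_{l-1}-C_1\epsilon^2$. So $E_l\le E^*$ for all large $l$. By Lemma 4, $E\le C\epsilon$ at all late times, and the lemma follows from $k_0r_\mu\le E$. □

#### 8.2.6 End of the proof

Statement (i) follows from Lemmas 5 and 6, together with (18) and (21).

For (ii), let Agent $i$ send a late message $\mu$ after a message $\sigma$ of a neighbour. By (10), (11), (14) and Lemma 6,
$$\tfrac12p_{i\sigma}\delta\,e^{-\lambda_i(t_\mu-t_\sigma)}\le\rho_\mu\le C\epsilon.$$
Taking logarithms gives the guard time.

For (iii), choose a neighbour $j$ of $i$, let $d_j=-D_{\max}u$, and set the other perturbations to zero. Note that $\epsilon\le2D_{\max}$ and $v\le D_{\max}/\ln(1/\nu_0)$.

By (12), all $\xi_k^\perp$ tend to zero, so the proof of Lemma 2 gives $\Delta_\mu^\perp\to0$. Since late steps are forward, (12) also gives
$$\langle\bar g_j,u\rangle\le(k_sv-D_{\max})/\kappa+o(1).$$
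For small $\nu_0$, (14) then shows that the late steps of Agent $j$ satisfy $\ell_\sigma\ge\delta+cD_{\max}^2$.

Agents $i$ and $j$ alternate and $\hat y_i-\hat y_j$ is bounded. Hence infinitely many messages of Agent $i$ satisfy $\ell_\mu\ge\delta+cD_{\max}^2/2$.

Agent $i$ is unperturbed, so (13) and (15) hold for it with $v$ in place of $\epsilon$. Thus $\ell_\mu\le\delta+C(\rho_\mu+v)^2$, and these messages have $\rho_\mu\ge c\epsilon$. By (16), each of them follows a message of a neighbour by at most $\lambda_i^{-1}\ln(1/\epsilon)+C$. □

### 8.3 Proof of Theorem 2

All motion is parallel to $u$, so the variables are treated as scalars. The estimate $\hat y_i$ remains in the lattice $\beta_i+\delta\mathbb Z$. Setting $\hat y_j(t)=\beta_j$ for $t<0$, the decomposition $y_i=z_i+\xi_i$ reads
$$y_i(t)=p_{i0}vt+\xi_i(t)+\sum_jp_{ij}\int_0^\infty h_i(s)\hat y_j(t-s)\,ds.\tag{25}$$
By (12), $\xi_i$ tends to a constant $\xi_i^\infty$ that is independent of the initial state.

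#### 8.3.1 Periodic schedules

Extend $h_i$ by zero to negative times, and define
$$F_i(x)=\int_0^\infty h_i(s)\Big\lfloor\frac{x-s}T\Big\rfloor ds,\qquad f_i(x)=\sum_{k\in\mathbb Z}h_i(x+kT).$$
Then $F_i(x+T)=F_i(x)+1$ and $F_i'=f_i$. The function $f_i$ is continuous, and is the density of $S_i$ modulo $T$. For $\phi\in\mathbb R^N$, let
$$\Phi_i(\phi)=\frac{k_0}T\phi_i+\sum_jk_{ij}F_i(\phi_i-\phi_j).$$

The Jacobian matrix $J$ of $\Phi$ has off-diagonal entries $-k_{ij}f_i(\phi_i-\phi_j)\le0$ and row sums $k_0/T$. Hence $\|J^{-1}\|_\infty\le T/k_0$. By Hadamard's theorem, a $C^1$ map of $\mathbb R^N$ whose Jacobian matrix has a uniformly bounded inverse is a diffeomorphism.

Moreover, $\Phi(\phi+T\mathbf n)=\Phi(\phi)+L\mathbf n$ for $\mathbf n\in\mathbb Z^N$. The equation
$$L\beta=\delta\,\Phi(\phi)+(w_i\xi_i^\infty)_i\tag{26}$$
therefore defines a diffeomorphism between the two tori.

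Given $\beta$, let $\phi$ solve (26), and put
$$\hat Y_i(t)=\beta_i+\delta\Big\lfloor\frac{t-\phi_i}T\Big\rfloor,\qquad Y_i(t)=p_{i0}vt+\xi_i^\infty+\sum_jp_{ij}\int_0^\infty h_i(s)\hat Y_j(t-s)\,ds.$$
Then $Y_i(t+T)=Y_i(t)+\delta$, and $p_{i0}v\le\dot Y_i\le\Lambda$ for some finite $\Lambda$. Equation (26) states that $Y_i(\phi_i)=\beta_i$. Thus $\hat Y_i(t)$ is the largest lattice point not exceeding $Y_i(t)$.

#### 8.3.2 Convergence

Since $|\hat y_j-y_j|\le\delta$ and $\sum_jp_{ij}<1$, taking suprema over $[0,t]$ in (25) shows that $y_i-vt$ is bounded. So there is $a>0$ such that, for all $i$ and all large $t$,
$$Y_i(t-a)\le y_i(t)\le Y_i(t+a).\tag{27}$$

For any such $a$, one has $\hat Y_i(t-a)\le\hat y_i(t)\le\hat Y_i(t+a)$ for large $t$. The left inequality holds because $\hat y_i$ is a lattice point greater than $y_i-\delta$. The right one holds because $\hat y_i(t)=y_i(s)$ for some large $s\le t$, and $Y_i$ is increasing.

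Substitution in (25) gives
$$Y_i(t-a)+p_{i0}va-o(1)\le y_i(t)\le Y_i(t+a)-p_{i0}va+o(1).$$
Hence (27) also holds with $a$ multiplied by $1-\min_ip_{i0}v/(2\Lambda)$. By iteration, it holds for every $a>0$.

Thus $y_i-Y_i\to0$, which excludes late backward steps. The bounds on $\hat y_i$ then place its jumps at $\phi_i+kT+o(1)$. This proves (i).

#### 8.3.3 Law of the phases

If $\beta$ is uniform on its torus, the change of variables (26) shows that $\phi$ has density $\det J(\phi)/\det L$.

The directed matrix-tree theorem [20] states the following. An $N\times N$ matrix with off-diagonal entries $-a_{ij}$ and diagonal entries $a_{i0}+\sum_{j\ne i}a_{ij}$ has determinant $\sum_\pi\prod_ia_{i\pi(i)}$. The sum is over the maps $\pi:\{1,\dots,N\}\to\{0,\dots,N\}$ without cycles. Applying it to $J$ gives
$$\frac{\det J(\phi)}{\det L}=\sum_\pi\frac{\prod_ik_{i\pi(i)}}{\det L}\ \prod_{\pi(i)=0}\frac1T\ \prod_{\pi(i)\ne0}f_i(\phi_i-\phi_{\pi(i)}).$$
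Applying it to $L$ shows that the weights $\mathbb P(\pi)$ sum to one. The density above is therefore that of the law described in (ii).

For (iii), realize $\phi$ by this construction. If some agent other than a root has $0<S_i<t_g$, then by (i) it does not keep the guard time $t_g$. The probability that all agents keep it is thus at most
$$\sum_\pi\mathbb P(\pi)H^{\#\{i:\pi(i)\ne0\}}=\frac{\det(k_0I+HL_0)}{\det(k_0I+L_0)},$$
again by the matrix-tree theorem. This is (9). □
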